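\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\P{\mathrm{P}}
\def\E{\mathrm{E}}

\begin{document}

\title{A simpler proof of equilibrium clustering at a single machine with linear earliness and tardiness penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the game in which $n\geq 2$ customers choose when to send unit-length jobs to a first-come first-served machine that is always available. The customers share a due date and linear earliness and tardiness penalties, waiting is free, and ties are broken uniformly at random. A theorem of Glazer, Hassin and Ravner states that in every Nash equilibrium all jobs arrive at one deterministic instant, identifies the interval of such instants, and determines when one of them is socially optimal. We give a simpler, self-contained proof. Clustering is derived by adding up the customers' incentives to truncate their arrival times, once from below and once from above, and applying Chebyshev's sum inequality. The argument treats pure, mixed, symmetric and asymmetric profiles together, and needs no regularity of the arrival distributions. The equilibrium interval and the efficiency criterion then follow from a bound on total earliness and a bound on total tardiness.
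\end{abstract}

\section{Introduction}\label{sec:intro}

This paper gives a new proof of the main result of Glazer, Hassin and Ravner \cite{GHR} on decentralized timing of jobs. In their base model finitely many identical customers each send a unit job to a single server, and pay a linear penalty for starting service before or after a common due date. The result says that in equilibrium the customers neither randomize nor spread out. They all arrive at the same time, and this can be any time in a certain interval. The interval contains a socially optimal time unless the two penalty rates are very unequal.

The difficult part is to exclude all other equilibria. The proof in \cite[Lemmas 3--5]{GHR} first argues that the server never idles. It then gives separate arguments against asymmetric pure profiles, asymmetric mixed profiles, and symmetric mixed profiles with gaps, with atoms, and with a continuous distribution. Two of these steps use properties that mixed strategies need not have. One takes a first point at which two distribution functions differ, and no such point exists if both are continuous. The other evaluates a density at the endpoints of the support.

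We replace this classification by one comparison. If the earliest customers do not want to arrive slightly later, then moving one place back in the queue must be costly, on average, near the front. If the latest customers do not want to arrive slightly earlier, then the same move cannot be costly near the back. Convexity of the penalty makes these two conditions incompatible. We add each condition over all customers, which expresses it in terms of the \emph{number} of arrivals by a given time. It then no longer matters who plays which strategy, or whether the distributions have atoms, gaps or densities. The only configuration left for a direct check is a single customer lagging behind all the others. The efficiency criterion, whose original proof has a further case analysis, reduces to one line once the equilibrium conditions are written in terms of total earliness and total tardiness.

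Section \ref{sec:lit} discusses related work, and Section \ref{sec:model} describes the game. Section \ref{sec:social} recalls the social optimum. Section \ref{sec:equilibrium} proves the result, in the form of Propositions \ref{prop:cluster}--\ref{prop:efficient}. The variations of the base model in \cite[Section 6]{GHR} are not revisited.

\section{Literature}\label{sec:lit}

The study of strategic arrival times to a stochastic queue began with \cite{GH1983} and is surveyed in \cite{HR2021}. Waiting is costly in most of this literature, and equilibria are then typically mixed. For the concert queueing game with exponential service times, \cite{JS2013} proves that the equilibrium is unique and symmetric. For the game considered here, we know of no earlier proof other than that of \cite{GHR}. The statements of Propositions \ref{prop:cluster}--\ref{prop:efficient} are due to that paper. We also take from it the comparison of a common arrival time with going first or last, and the time $t^e$ that shows that an equilibrium exists. None of its results is assumed.

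Simultaneous moves also arise in timing games whose payoffs depend directly on rank. Symmetric equilibria with finitely many players are studied in \cite{PS2008}, and a continuum of players in \cite{ASP2017}. The idea of comparing the average payoff in a cluster with the payoffs of its extreme ranks appears in that work. In our game the cost of a rank also depends on when the other customers arrive.

Our one probabilistic tool, Lemma \ref{lemma:pair}, is a negative association inequality in the sense of \cite{JP1983}. Such inequalities for exchangeable binary variables are well known (see \cite{P2000}), and we claim no novelty for it. We prove the case we need directly. The centralized problem is classical, and is reviewed in \cite{BS1990}.

\section{Model}\label{sec:model}

There are $n\geq2$ customers, and each has one job of length one. Customer $i$ chooses a real-valued, possibly random, arrival time $X_i$, and $X_1,\ldots,X_n$ are independent. Jobs are served in order of arrival, with ties ordered uniformly at random. We number positions from zero. If the ordered arrival times are $T_0\leq\cdots\leq T_{n-1}$, then the start times are
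\[
S_0=T_0,\qquad S_r=\max\{S_{r-1}+1,T_r\},\quad r=1,\ldots,n-1 .
\]
The due date is zero, and a customer whose service starts at $s$ pays
\[
f(s)=\gamma s^-+\beta s^+,\qquad \beta,\gamma>0,
\]
where $s^+=\max\{s,0\}$ and $s^-=\max\{-s,0\}$. A profile is an \emph{equilibrium} if no customer can lower his expected cost by changing his own strategy. Scaling $f$ does not affect the game, so from now on
\[
\beta+\gamma=1 .
\]
For general rates, read $\beta/(\beta+\gamma)$ for $\beta$ and $\gamma/(\beta+\gamma)$ for $\gamma$.

We use two elementary facts. First, consider a group of consecutive jobs, none of which starts before time $w$, and suppose that all jobs ahead of the group are complete by $w$. If the job in position $r$ of the group arrives by time $v$, then by induction on $r$ its start time $s$ satisfies
\begin{equation}\label{eq:start}
w+r\leq s\leq \max\{w,v\}+r .
\end{equation}
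Second, the cost of being delayed by one job,
\[
g(s):=f(s+1)-f(s),
\]
equals $-\gamma$ for $s\leq-1$, $s+\beta$ for $-1\leq s\leq0$, and $\beta$ for $s\geq0$. Thus $g$ is continuous and nondecreasing, and has the sign of $s+\beta$.

\section{Social optimization}\label{sec:social}

Suppose that everyone arrives at time $t$. The expected cost per customer, the total earliness and the total tardiness are, respectively,
\[
c(t)=\frac1n\sum_{r=0}^{n-1}f(t+r),\qquad e(t)=\sum_{r=0}^{n-1}(t+r)^-,\qquad \ell(t)=\sum_{r=0}^{n-1}(t+r)^+ .
\]
Summing $f(s)=s^-+\beta s=s^+-\gamma s$ over the start times gives
\begin{equation}\label{eq:totals}
n\big[c(t)-\beta(t+n-1)\big]=e(t)-\beta\binom n2,\qquad
n\big[c(t)+\gamma t\big]=\ell(t)-\gamma\binom n2 .
\end{equation}
A profile is \emph{socially optimal} if it minimizes the expected total cost over all profiles. The following is standard (see \cite{BS1990} and \cite[Proposition 1]{GHR}).

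\begin{proposition}\label{prop:social}
A common arrival time is socially optimal if and only if it minimizes the convex function $c$. If $k\in\{0,\ldots,n-1\}$ satisfies $k\leq n\beta\leq k+1$, then $-k$ is a minimizer. It is the only one if both inequalities are strict.
\end{proposition}
\begin{proof}
An idle period between jobs can be closed by sliding the jobs on its two sides towards the point of the period nearest to zero. This raises no one's cost, so every schedule costs at least $nc(t)$ for some $t$. By \eqref{eq:totals}, the left and right derivatives of $nc$ at $-k$ are $n\beta-k-1$ and $n\beta-k$.
\end{proof}

\section{Equilibrium analysis}\label{sec:equilibrium}

\subsection{General equilibrium properties}\label{sec:general}

Fix an arbitrary equilibrium. A customer who arrives at $t$ starts in $[t,t+n-1]$, so all times with sufficiently large $|t|$ are strictly worse than time zero. Hence the arrival times are almost surely bounded, and
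\[
a:=\operatorname{ess\,inf}T_0\ \leq\ b:=\operatorname{ess\,sup}T_{n-2}
\]
are finite. Note that $b$ refers to the \emph{second-to-last} arrival.

Let $N(x)$ be the number of customers with $X_i\leq x$. Select a pair of customers uniformly at random, independently of everything else, and let $Z(x)$ be the same count among the other $n-2$ customers. Write $Z=Z(a)$. We need three lemmas, whose proofs are in the Appendix. The first uses only the independence of the arrival times.

\begin{lemma}\label{lemma:pair}
Let $x\in\mathbb R$, $N=N(x)$ and $L=n-N$. For every nondecreasing function $h$ on $\{0,\ldots,n-2\}$,
\[
\E\left[\binom N2h(N-2)\right]\leq \E\binom N2\cdot\E h(Z(x)),\qquad
\E\left[\binom L2h(N)\right]\geq \E\binom L2\cdot\E h(Z(x)),
\]
where a term is zero when its binomial coefficient is zero.
\end{lemma}

For $k=0,\ldots,n-2$, let $\phi(k)$ be the mean of $g(a),g(a+1),\ldots,g(a+k)$ with weights proportional to $1,2,\ldots,k+1$. Because $g$ is nondecreasing, so is $\phi$, and $\phi(k)\leq g(a+k)$. This function measures the cost of leaving a cluster of $m$ customers at $a$ in order to be served just behind the other members. Indeed, telescoping gives
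\begin{equation}\label{eq:phi}
\sum_{r=0}^{m-1}\big[f(a+m-1)-f(a+r)\big]=\sum_{j=0}^{m-2}(j+1)g(a+j)=\binom m2\phi(m-2),\quad 2\leq m\leq n .
\end{equation}
The next two lemmas express that no customer gains by switching to $\max\{X_i,x\}$ for $x$ just above $a$, or to $\min\{X_i,y\}$ for $y$ just below $b$.

\begin{lemma}\label{lemma:front}
$\E\phi(Z)\geq0$, and $a+n-1>0$.
\end{lemma}

\begin{lemma}\label{lemma:back}
If $a<b$ then $\E g(\max\{b,a+Z\})\leq0$.
\end{lemma}

\begin{proposition}\label{prop:cluster}
Every equilibrium is pure and symmetric: $X_1=\cdots=X_n=a$ almost surely.
\end{proposition}
\begin{proof}
Suppose that $a<b$. Lemma \ref{lemma:back} gives both $\E g(a+Z)\leq0$ and $g(b)\leq0$, and the latter implies $g(a)<0$. By Lemma \ref{lemma:front}, the event $\phi(Z)\geq0$ has positive probability. On this event $g(a)<0\leq g(a+Z)$, so the inequality $\phi(Z)\leq g(a+Z)$ is strict. We obtain the contradiction
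\[
0\leq\E\phi(Z)<\E g(a+Z)\leq0 .
\]

Hence $a=b$, that is, almost surely at most one customer arrives after $a$. By independence we may assume that $X_1=\cdots=X_{n-1}=a$. Suppose that $\P(X_n>a)>0$. When customer $n$ arrives after $a$ he starts no earlier than $a+n-1>0$, and pays at least $f(a+n-1)$. Joining the others would cost him $c(a)$. Thus $f(a+n-1)\leq c(a)$, which by \eqref{eq:phi} means that $\phi(n-2)\leq0$.

If $n\geq3$ then $\phi(n-3)<0$. For otherwise $g(a+n-3)\geq0$, so $g(a+n-2)>0$, and the mean $\phi(n-2)$ would be positive. Since $Z=n-3$ with positive probability, we get $\E\phi(Z)<0$, contrary to Lemma \ref{lemma:front}.

If $n=2$ then $g(a)=\phi(0)\leq0$, so $f(a+1)\leq f(a)$ and $a\leq-\beta$. Let customer 1 move to a time $x=a+\epsilon$ that is not an atom of $X_2$, where $0<\epsilon<\beta$. He loses nothing if $X_2=a$, loses at most $\beta\epsilon$ if $a<X_2<x$, and gains $\gamma\epsilon$ if $X_2>x$. As $\epsilon\downarrow0$ the probabilities of the last two events tend to $0$ and to $\P(X_2>a)>0$. So the move is profitable for small $\epsilon$, again a contradiction.
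\end{proof}

\subsection{Symmetric equilibrium}\label{sec:symmetric}

It remains to determine which common arrival times are equilibria.

\begin{proposition}\label{prop:interval}
The equations $c(t)=\beta(t+n-1)$ and $c(t)=-\gamma t$ have unique solutions, $\underline t$ and $\overline t$ respectively. The equilibria are exactly the profiles in which all customers arrive at one deterministic time
\[
t\in[\underline t,\overline t]\subset(-(n-1),0).
\]
This interval consists of the times $t$ that satisfy
\begin{equation}\label{eq:budget}
e(t)\leq\beta\binom n2\qquad\text{and}\qquad \ell(t)\leq\gamma\binom n2 .
\end{equation}
It contains $t^e=-(n-1)\beta$, is a single point if $n=2$, and has positive length if $n\geq3$.
\end{proposition}
\begin{proof}
The continuous function $\ell$ vanishes up to $-(n-1)$, increases strictly afterwards, and has $\ell(0)=\binom n2$. Moreover, $e(t)=\ell(-(n-1)-t)$. Hence, by \eqref{eq:totals}, each equation has a unique solution, both solutions lie in $(-(n-1),0)$, and
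\[
\underline t\leq t\leq\overline t\quad\Longleftrightarrow\quad\text{\eqref{eq:budget} holds}\quad\Longleftrightarrow\quad c(t)\leq\min\{-\gamma t,\ \beta(t+n-1)\}.
\]
A customer who leaves a common arrival time $t$ can obtain exactly the start times in $(-\infty,t)\cup[t+n-1,\infty)$. If $t\notin(-(n-1),0)$, then the infimum of $f$ on this set is $0<c(t)$, and $t$ is not an equilibrium. Otherwise the infimum is the minimum displayed above. Together with Proposition \ref{prop:cluster}, this characterizes the equilibria.

At $t^e$ the first and last positions cost the same, and every other position costs strictly less. So at $t^e$ both inequalities in \eqref{eq:budget} are equalities if $n=2$, and both are strict if $n\geq3$.
\end{proof}

\begin{proposition}\label{prop:efficient}
Some equilibrium is socially optimal if and only if $\frac1n\leq\frac{\beta}{\beta+\gamma}\leq1-\frac1n$.
\end{proposition}
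\begin{proof}
The condition reads $1\leq n\beta\leq n-1$. If it fails, then by Proposition \ref{prop:social} the only optimal common time is $0$ or $-(n-1)$, and neither is an equilibrium. Suppose that it holds. If $n=2$ then $\beta=\frac12$, so $0$ and $-1$ minimize $c$, and by convexity so does $t^e=-\frac12$. If $n\geq3$, choose $k\in\{1,\ldots,n-2\}$ with $k\leq n\beta\leq k+1$, so that $-k$ is optimal. Then $m=n-1-k$ satisfies $m\leq n\gamma$ and $m\leq n-2$. Therefore
\[
e(-k)=\frac{k(k+1)}2\leq\frac{n\beta(n-1)}2,\qquad
\ell(-k)=\frac{m(m+1)}2\leq\frac{n\gamma(n-1)}2,
\]
which is \eqref{eq:budget}.
\end{proof}

\section{Conclusion}

We derived the equilibria of the base model of \cite{GHR} without classifying strategy profiles. Two monotonicity properties drive the argument. A delay of one job costs weakly more the later it occurs. And, by Lemma \ref{lemma:pair}, pairs of customers who compete at the back of the queue tend to have at least as many predecessors as pairs who compete at the front. It would be interesting to know for which random job sizes the same comparison determines all equilibria. Some restriction is needed, since the two-customer game with exponential service times can fail to have a pure symmetric equilibrium \cite[Section 6.3]{GHR}.

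\section*{Appendix - Proofs}

\begin{proof}[Proof of Lemma \ref{lemma:pair}]
Call two lists $(u_i)$ and $(v_i)$ oppositely ordered if $(u_i-u_k)(v_i-v_k)\leq0$ for all $i,k$. Summing over $i$ and $k$ gives Chebyshev's sum inequality: the mean of the products $u_iv_i$ is at most the product of the two means.

Let $\xi_i=\mathbf 1_{\{X_i\leq x\}}$ and $p_i=\E\xi_i$. For $i\neq j$ put
\[
u_{ij}=p_ip_j,\qquad v_{ij}=\E h(N-\xi_i-\xi_j).
\]
If $i,j,k$ are distinct and $p_i\geq p_k$, then $u_{ij}\geq u_{kj}$. Also $v_{ij}\leq v_{kj}$, because passing from $v_{ij}$ to $v_{kj}$ replaces the independent summand $\xi_k$ by the stochastically larger $\xi_i$. So for each $j$ the lists $(u_{ij})_{i\neq j}$ and $(v_{ij})_{i\neq j}$ are oppositely ordered. Their means $(\bar u_j)$ and $(\bar v_j)$ are oppositely ordered too, since by symmetry $(n-1)(\bar u_i-\bar u_k)=\sum_{j\neq i,k}(u_{ij}-u_{kj})$, and likewise for $v$. Applying Chebyshev's inequality twice,
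\[
\frac1{n(n-1)}\sum_{i\neq j}u_{ij}v_{ij}\ \leq\ \frac1n\sum_j\bar u_j\bar v_j\ \leq\ \Big(\frac1n\sum_j\bar u_j\Big)\Big(\frac1n\sum_j\bar v_j\Big).
\]
Now $\binom N2h(N-2)=\sum_{i<j}\xi_i\xi_jh(N-\xi_i-\xi_j)$, so by independence the left side is $\E[\binom N2h(N-2)]/\binom n2$. The factors on the right are $\E\binom N2/\binom n2$ and $\E h(Z(x))$. This proves the first inequality. The second is the first applied to the indicators $1-\xi_i$ and the nondecreasing function $k\mapsto-h(n-2-k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:front}]
If $a\geq0$ then $\phi=\beta$ and both claims are clear. Otherwise take $x=a+\epsilon\in(a,0)$ that is not an atom of any $X_i$, and let $N=N(x)$. For each $i$, consider the change in customer $i$'s realized cost when he alone switches to $\max\{X_i,x\}$. Let $D$ be the sum of these $n$ changes. In equilibrium $\E D\geq0$.

Only the $N$ customers who arrive before $x$ contribute to $D$. If $N=1$ then $D=f(x)-f(T_0)<0$. Since $\P(N\geq1)>0$ by the definition of $a$, it follows that $\P(N\geq2)>0$.

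Let $N\geq2$. By \eqref{eq:start}, the customer in position $r<N$ starts in $[a+r,x+r]$, and pays at least $f(a+r)-\gamma\epsilon$. After switching he starts in $[a+N-1,x+N-1]$, and pays at most $f(a+N-1)+\beta\epsilon$. By \eqref{eq:phi},
\[
D\leq\binom N2\phi(N-2)+N\epsilon\leq\binom N2\big(\phi(N-2)+2\epsilon\big).
\]
The last expression also bounds $D$ when $N\leq1$. Taking expectations, applying Lemma \ref{lemma:pair}, and dividing by $\E\binom N2>0$ gives $\E\phi(Z(x))+2\epsilon\geq0$. As $x\downarrow a$ we have $Z(x)\downarrow Z$, so $\E\phi(Z)\geq0$.

In particular $g(a+n-2)\geq\phi(n-2)\geq0$, and therefore $a+n-1\geq1-\beta>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:back}]
Take $y=b-\epsilon\in(a,b)$ that is not an atom of any $X_i$, and let $N=N(y)$ and $L=n-N$. By the definition of $b$, $\P(L\geq2)>0$. For each $i$, consider customer $i$'s realized saving when he alone switches to $\min\{X_i,y\}$. Let $G$ be the sum of these $n$ savings. In equilibrium $\E G\leq0$.

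Let $W$ be the first time, not before $y$, at which the first $N$ jobs are complete. Then $W\geq\max\{y,a+N\}$. Each of the $L$ remaining customers would start at $W$ after switching, so
\[
G=\sum_{r=0}^{L-1}\big[f(S_{N+r})-f(W)\big].
\]
Let $L\geq1$. For $r\leq L-2$ we have $T_{N+r}\leq b\leq W+\epsilon$ almost surely. So \eqref{eq:start} places $S_{N+r}$ in $[W+r,W+r+\epsilon]$, and $f(S_{N+r})\geq f(W+r)-\epsilon$. For $r=L-1$, Lemma \ref{lemma:front} gives $S_{N+r}\geq W+r\geq a+n-1>0$, so $f(S_{N+r})\geq f(W+r)$. Finally, $f(W+r)-f(W)\geq rg(W)$ because $g$ is nondecreasing. Adding up,
\[
G\geq\binom L2g(W)-(L-1)\epsilon\geq\binom L2\big(g(\max\{y,a+N\})-\epsilon\big).
\]
The last expression also bounds $G$ when $L=0$. Taking expectations, applying Lemma \ref{lemma:pair}, and dividing by $\E\binom L2>0$ gives $\E g(\max\{y,a+Z(y)\})\leq\epsilon$. Since $Z\leq Z(y)$, this remains true with $Z$ in place of $Z(y)$. Letting $y\uparrow b$ completes the proof.
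\end{proof}

\end{document}
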